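# Iterated Directed Perturbation: Solving Convex Lipschitz Distributionally Robust Optimization with a Near-Optimal Number of Empirical Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) over a finite sample can be solved by running an empirical optimization (EO) solver on reweighted copies of the data. For general convex losses, the known reductions make order $\varepsilon^{-2}$ solver calls to reach accuracy $\varepsilon$. We show that quadratically fewer suffice when the losses are convex and $G$-Lipschitz in the Euclidean norm on a convex set of diameter $D$. For any convex uncertainty set within Kullback–Leibler (KL) divergence $\rho\le1$ of the empirical distribution, perturbing the EO solution toward averages of reweighted EO solutions reaches accuracy $\varepsilon$ in $\tilde O(GD\sqrt\rho/\varepsilon)$ calls. The bound is dimension-free and needs no smoothness, curvature or gradients. For KL and $\chi^2$ balls it is optimal in high dimension, up to logarithms, even among randomized algorithms. For suitably bounded losses, all KL radii up to $\rho$ can be solved together with only logarithmically more calls. These results count solver calls; the auxiliary computation is polynomial but not light.

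## 1 Introduction

DRO protects a decision against errors in the distribution used to evaluate it [3]. Given a loss $\ell(x,\zeta)$ and scenarios $\zeta_1,\dots,\zeta_n$, write $\ell(x)=(\ell(x,\zeta_i))_{i\le n}$. Let $\mathcal P$ be the probability simplex in $\mathbb R^n$, and let $p=(1/n,\dots,1/n)$ represent the empirical distribution. For a nonempty closed convex set $\mathcal U\subseteq\mathcal P$, the problem is

$$\min_{x\in\mathcal X}\Big\{Z^{\rm DRO}(\mathcal U,x):=\max_{q\in\mathcal U}\langle q,\ell(x)\rangle\Big\}.\tag{1}$$

The main example is the $\phi$-divergence ball $\mathcal U^\phi_\rho=\{q:\frac1n\sum_i\phi(nq_i)\le\rho\}$. We call $\phi$ *regular* if it is closed and convex on $[0,\infty)$, is $C^3$ near $1$, and is normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Examples are KL, with $\phi(t)=t\log t-t+1$, and $\chi^2$, with $\phi(t)=(t-1)^2/2$.

On the *statistical* side, a small divergence ball penalizes the standard deviation of the loss [13, 17]. This can improve the excess risk from order $n^{-1/2}$ for EO to order $(\log n)/n$, in problems without curvature [13].

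On the *computational* side, one can design a new solver for (1), as in [10, 21], or reuse the one already built for EO. Lam and Lakhnichi [18] asked whether the benefits of DRO can be had at a cost close to that of EO. Their fast variability approximation (FVA) perturbs the EO solution once. It is $O(\rho)$-optimal as $\rho\to0$, and one perturbation direction serves every radius. It assumes Lipschitz gradients, a positive definite Hessian and positive variance.

Without such assumptions, the standard approach lets an online learner choose weights and calls the EO solver on each choice [2, 4, 12]. For losses in $[0,M]$ and KL radius $\rho$, this takes $O(\rho M^2/\varepsilon^2)$ calls. The exponent $2$ cannot be improved by algorithms of this type under boundedness alone [16]. Rates of order $1/\varepsilon$ are known with proximal subproblems [19], but these change the problem handed to the solver. To our knowledge, $\varepsilon^{-2}$ has remained the best dimension-free bound for convex Lipschitz losses and an unmodified solver.

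**Table 1:** EO solves needed for accuracy $\varepsilon$ on a KL ball of radius $\rho\le1$. The notation $\tilde O$ hides logarithms of $n$ and of the inverse relative accuracy.

| Method | Convex losses that are | EO solves |
|---|---|---|
| Online learning, as in [2, 4, 12] | in $[0,M]$ | $O(\rho M^2/\varepsilon^2)$ |
| FVA [18] | smooth, curved, of positive variance | one, plus a Hessian, for $\varepsilon=O(\rho)$ as $\rho\to0$ |
| Theorem 1 | Euclidean Lipschitz | $\tilde O(\sqrt\rho\,GD/\varepsilon)$ |
| Theorem 2 (lower bound) | Euclidean Lipschitz, high-dimensional | $\Omega(\sqrt\rho\,GD/\varepsilon)$ |
| Theorem 3 (all radii up to $\rho$) | Euclidean Lipschitz, in $[0,M]$, with $GD\le M$ | $\tilde O(\sqrt\rho\,M/\varepsilon)$ |

The closest work in technique is the recent $\tilde O(1/T)$ rate for minimizing a Euclidean-Lipschitz function over an $\ell_1$ ball with $T$ subgradients [8]. It was made efficient in [22, 23] using the stability of Steiner points [7]. For linear losses $\langle g_i,x\rangle$, the dual of (1) is a Euclidean-Lipschitz function of $\sum_iq_ig_i$, and we regard the exponent $1$ in that special case as essentially due to these works.

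Nonlinear losses supply no such fixed geometry. The values of $n$ convex $1$-Lipschitz functions at $T$ unit vectors can form any matrix $(a_{it})$ with entries in $[0,1]$: evaluate $x\mapsto\max_ta_{it}\langle\mathbf e_t,x\rangle$ at the basis vectors $\mathbf e_t$. The question we settle, up to logarithms, is therefore: *how many EO solves does DRO cost when the losses are only convex and Lipschitz?*

## 2 Iterated Directed Perturbation: Basic Ideas

An *EO solve* takes weights $q\in\mathcal P$ and returns a minimizer of $\langle q,\ell(x)\rangle$ over $\mathcal X$. When the target accuracy is $\varepsilon$, we allow the solver an arbitrary objective error of up to $\varepsilon/16$.

*Iterated directed perturbation* (IDP) starts from the EO solution for $p$ and repeatedly replaces the current point $x^0$ by

$$x^+=x^0+\tau(\bar x-x^0).\tag{2}$$

Here $\tau\in[0,1]$ comes from a line search. The point $\bar x$ is a weighted average of EO solutions, each computed under weights that are nearly worst-case for $x^0$. IDP accesses $\mathcal X$ only through the solver and otherwise uses only values of $\ell$.

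**Assumption 1 (Convex Lipschitz Losses).**

1. $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$.
2. Each $\ell(\cdot,\zeta)$ is convex and $G$-Lipschitz on $\mathcal X$ in the Euclidean norm.

**Theorem 1 (Number of EO Solves).** *Suppose Assumption 1 holds and $\mathrm{KL}(q\|p)\le\kappa$ for all $q\in\mathcal U$. Let $0<\varepsilon\le GD\sqrt\kappa$ and $L=\log\big(en(1+\kappa)(1+GD/\varepsilon)\big)$. Then IDP returns an $\varepsilon$-optimal solution of (1) after*

$$O\Big(\frac{GD}{\varepsilon}\big(\sqrt{\kappa L}+\kappa L\big)\Big)$$

*EO solves and evaluations of $\ell(\cdot)$. The implied constant is universal.*

One can take $\kappa=\rho$ for KL balls and $\kappa=2\rho$ for $\chi^2$ balls. For every regular $\phi$ one can take $\kappa=C_\phi\rho\log(en)$ (Appendix D). Since $\kappa=\log n$ always works, $\tilde O(GD/\varepsilon)$ solves suffice for every convex uncertainty set. This includes conditional value-at-risk, and the maximum of $n$ losses as in group DRO.

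The theorem rests on the following construction of $\bar x$. The points $x_t$ in it may be chosen by an adversary.

**Proposition 1 (Finding a Direction).** *Suppose Assumption 1 holds and fix $x^0\in\mathcal X$ and $T\ge1$. Let $W\subseteq\mathcal P$ be nonempty, closed and convex. Suppose $\mathrm{KL}(q\|\pi)\le\kappa$ on $W$, where $\kappa>0$ and $\pi\in\mathcal P$ has positive entries. Put $L_T=\log(enT)$.*

*The rule of Appendix A chooses $q_t\in W$ before seeing $x_t$. For any $x_1,\dots,x_T\in\mathcal X$, it returns a point $\bar x$ in their convex hull with*

$$\max_{q\in W}\langle q,\ell(\bar x)-\ell(x^0)\rangle\le\max_{t\le T}\langle q_t,\ell(x_t)-\ell(x^0)\rangle+GD\,\frac{87\sqrt{\kappa L_T}+544\,\kappa L_T}{T}.\tag{3}$$

Three ideas remove the usual $T^{-1/2}$ error.

First, $q_t$ is the mean of a regularized worst-case distribution under Gaussian noise, in the spirit of [7, 23]. The averaging weights $\lambda_t$ are chosen at the end and may differ by a factor of two. Any part of a new loss vector that can be absorbed by a small shift of the noise then costs almost nothing.

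Second, the noise is learned by ridge regression of the losses on the solutions seen so far. The predicted part of each loss vector is such a shift. What remains to be paid, for each scenario, is its sum of squared regression residuals.

Third, convexity pays for these residuals. Let $r_{t,i}\in[0,2GD]$ be the error at $x_t$ of a tangent plane to $\ell_i$ at $\bar x=\sum_t\lambda_tx_t/\sum_t\lambda_t$. Then

$$\sum_t\lambda_t\big(\ell_i(x_t)-\ell_i(\bar x)\big)=\sum_t\lambda_tr_{t,i}.$$

The left side is the slack in Jensen's inequality, which standard reductions discard. The regression competes with this tangent plane without knowing it, and $r_{t,i}^2\le2GD\,r_{t,i}$. Thus a scenario that is hard to predict gains correspondingly more from averaging, and the two effects cancel. Nonnegativity of tangent errors is used for a different, statistical purpose in [9].

## 3 Data-Driven Iterated Directed Perturbation

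The statistical benefit of DRO requires solving (1) only to accuracy of order $\rho$. We now specialize to this accuracy.

**Assumption 2 (Bounded Losses).** Assumption 1 holds, $0\le\ell\le M$ on $\mathcal X$, and $GD\le M$.

Let $\hat x^{\rm IDP}(\rho)$ be the output of IDP for the KL ball of radius $\rho$, with $\varepsilon=M\rho$ and with $G$ enlarged so that $GD=M$.

**Corollary 1.** *Under Assumption 2, let $0<\rho\le1$ and $L=\log(en/\rho)$. Computing $\hat x^{\rm IDP}(\rho)$ takes $O(\sqrt{L/\rho}+L)$ EO solves. For every regular $\phi$,*

$$Z^{\rm DRO}(\mathcal U^\phi_\rho,\hat x^{\rm IDP}(\rho))\le\min_{x\in\mathcal X}Z^{\rm DRO}(\mathcal U^\phi_\rho,x)+C_\phi M\rho,$$

*where $C_\phi$ depends only on $\phi$.*

This is the accuracy that [18, Theorem 1] establishes for FVA, now without smoothness, curvature or a lower bound on the variance. To turn it into a generalization bound, let the $\zeta_i$ be i.i.d. from $P$ and put $Z(x)=\mathbb E_P[\ell(x,\zeta)]$.

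**Corollary 2.** *Suppose Assumption 2 holds for all $\zeta$. Let $\delta\in(0,1)$ and suppose $\rho_n:=\big(d\log(3n)+\log(4/\delta)\big)/n\le1$. Computing $\hat x^{\rm IDP}(\rho_n)$ takes $O(\sqrt{n/d}+\log n)$ EO solves. With probability at least $1-\delta$,*

$$Z(\hat x^{\rm IDP}(\rho_n))\le\min_{x\in\mathcal X}\Big\{Z(x)+2\sqrt{2\rho_n\mathrm{Var}_P(\ell(x,\zeta))}\Big\}+CM\rho_n,$$

*where $C$ is universal.*

This inequality has the form proved for exact DRO by Duchi and Namkoong [13]. The new part is the number of solves. The online-learning bound for the same accuracy is of order $1/\rho_n$, which is nearly linear in $n/d$ for fixed $\delta$.

## 4 Computational Comparisons

We first show that the dependence on both $\varepsilon$ and $\rho$ in Theorem 1 is necessary. The lower bound allows algorithms more information than IDP uses. They know $\mathcal X$, and each *call* is either an exact EO solve or an evaluation of all $n$ losses, with subgradients, at a chosen point. They may output any point of $\mathcal X$.

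Call $q$ a *$\theta$-tilt* if half its entries equal $(1+\theta)/n$ and the others equal $(1-\theta)/n$.

**Theorem 2 (Lower Bound).** *Let $G,D>0$, $T\ge1$, $n=8T$ and $d=16T$. There are a polytope $\mathcal X$ and a finite family of piecewise linear instances, each with a specified solver and subgradient rule, that satisfy Assumption 2 with $M=GD$ and have the following property. If $\mathcal U$ contains all $\theta$-tilts for some $\theta\in(0,1]$, then every randomized algorithm making at most $T$ calls has, on some instance, expected suboptimality in (1) at least*

$$\frac{\theta\,GD}{144\,T}.$$

We may take $\theta=\sqrt\rho$ for KL and $\chi^2$ balls with $\rho\le1$, and for every regular $\phi$ once $\rho$ is small. In these cases the worst-case number of EO solves is $GD\sqrt\rho/\varepsilon$ up to logarithms. For KL and $\chi^2$ with $\rho L\le1$, the two bounds differ by a factor $O(\sqrt L)$.

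In particular, accuracy $O(M\rho)$ needs $\Omega(\rho^{-1/2})$ calls. No method with a bounded number of solves and gradient evaluations can match the guarantee of FVA uniformly over convex Lipschitz losses.

Next, consider tuning the radius. An attraction of FVA is that its number of solves does not grow with the number of candidate radii. This feature survives without smoothness.

**Theorem 3 (All Radii at Once).** *Under Assumption 2, let $\rho>0$, $0<\varepsilon\le M\sqrt\rho$ and $L=\log\big(en(1+\rho)(1+M/\varepsilon)\big)$. With*

$$O\Big(\frac M\varepsilon\big(\sqrt\rho+\rho L\big)L^2\Big)$$

*EO solves and evaluations of $\ell(\cdot)$ in total, one can compute a finite list of points that contains an $\varepsilon$-optimal solution for the KL ball of every radius $r\in[0,\rho]$.*

Selecting from the list requires no further solves. For $\rho\le1$ and $\varepsilon=M\rho$, Lemma 6 shows that the same list contains a $C_\phi M\rho$-optimal solution for every regular $\phi$ and every $r\le\rho$. At this accuracy, cross-validating both the radius and the divergence costs $\tilde O(\rho^{-1/2})$ solves per fold.

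Lastly, these are bounds on oracle complexity. Between solves, IDP solves convex programs over the weights, built from $\mathcal U$, the stored loss vectors and the Gram matrix of past solutions. We treat these programs as solved exactly. A Monte Carlo implementation needs polynomially many of them and succeeds with high probability (Appendix A). The polynomial and the constants are large, and we claim no improvement in running time. Whether the logarithms are necessary remains open.

Appendices A and B define and analyze the reweighting rule. Appendix C proves Theorem 1, Appendix D the corollaries, and Appendices E and F Theorems 2 and 3.

## A The Reweighting Rule

In Appendices A and B, translate and rescale so that $x^0=0$ and $G=D=1$. Put $f(x)=\ell(x)-\ell(0)$ and $v_t=f(x_t)\in[-1,1]^n$. Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$, with $\mathrm{kl}(0,b)=b$. Set

$$\eta=\min\Big\{\frac1{40}\sqrt{\frac\kappa{L_T}},\ \frac1{544L_T}\Big\},\qquad\sigma=16\eta\sqrt{L_T},\qquad\omega(a)=\sigma^2a+16\eta^2\,\mathrm{kl}(a,e^{-L_T}).$$

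**Regression.** Let $Y$ be the matrix with rows $y_t=(1,x_t)$. Let $I+YY^\top=AA^\top$ be the Cholesky factorization, with $A$ lower triangular and with positive diagonal. Define $u_t\in\mathbb R^n$ and $S_{t,i}$ by

$$v_t=\sum_{s\le t}A_{ts}u_s,\qquad S_{t,i}=\sum_{s\le t}u_{s,i}^2.$$

The $u_t$ are the normalized residuals of online ridge regression. Both $u_t$ and row $t$ of $A$ depend only on $x_1,\dots,x_t$.

**Weights.** For $0\le t\le T$, define

$$R_t(q)=\mathrm{KL}(q\|\pi)+\sum_iS_{t,i}\,\omega(q_i),$$

$$J_t(q)=\sum_{s\le t}\ \min_{\lambda\in[\eta,2\eta]}\lambda\langle q-q_s,v_s\rangle-R_t(q),\qquad h_t(\xi)=\max_{q\in W}\{\langle q,\xi\rangle+J_t(q)\}.$$

The function $J_t$ is continuous and strictly concave. Hence the maximizer $Q_t(\xi)$ is unique and continuous in $\xi$. Let $\xi_t=\sigma\sum_{s\le t}\gamma_su_s$, where the $\gamma_s$ are independent standard normals. In round $t$, choose any $q_t\in W$ with

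$$\|q_t-\mathbb E\,Q_{t-1}(\xi_{t-1})\|_1\le\sqrt\kappa/T.\tag{4}$$

Expectations in Appendices A and B are over the auxiliary variables $\gamma_s$ only, with the realized $q_s$ and $x_s$ held fixed.

**Output.** Choose $(\lambda_t)\in[\eta,2\eta]^T$ to minimize

$$\max_{q\in W}\Big\{\sum_t\lambda_t\langle q-q_t,v_t\rangle-R_T(q)\Big\}.\tag{5}$$

Return $\bar x=\Lambda^{-1}\sum_t\lambda_tx_t$, where $\Lambda=\sum_t\lambda_t$.

**Implementation.** Taking the exact mean in (4) gives a deterministic rule, for which our theorems are stated. Alternatively, average $N$ fresh independent copies of $Q_{t-1}(\xi_{t-1})$. By Pinsker's inequality, $W$ has $\ell_1$-diameter at most $2\sqrt{2\kappa}$. Hoeffding's inequality and a union bound over sign vectors then show that (4) fails with probability at most $2^ne^{-N/(4T^2)}$. Thus $N=\lceil4T^2(n+\log(1/\delta))\rceil$ gives failure probability at most $\delta$ per round. The analysis below holds on every run that satisfies (4).

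## B Proof of Proposition 1

The first lemma combines convexity with a standard property of ridge regression (compare [26]).

**Lemma 1.** *(a) $A_{tt}^2\le3$ and $\sum_{s<t}A_{ts}^2\le2$.*

*(b) There are vectors $r_t\in[0,2]^n$ such that*

$$\sum_t\lambda_tv_t=\Lambda f(\bar x)+\sum_t\lambda_tr_t,\qquad S_{T,i}\le5+2\sum_tr_{t,i}\le9T.$$

*Proof.* (a) We have $\sum_{s\le t}A_{ts}^2=1+\|y_t\|^2\le3$. Also, $A_{tt}^2$ is the minimum of $w^\top(I+YY^\top)w$ over vectors $w$ supported on $\{1,\dots,t\}$ with $w_t=1$. Hence $A_{tt}^2\ge1$, and both bounds follow.

(b) The function $x\mapsto\min_{x'\in\mathcal X}\{f_i(x')+\|x-x'\|\}$ is a convex $1$-Lipschitz extension of $f_i$ to $\mathbb R^d$. Let $g_i$ be a subgradient of it at $\bar x$, so that $\|g_i\|\le1$. Put

$$r_{t,i}=f_i(x_t)-f_i(\bar x)-\langle g_i,x_t-\bar x\rangle\in[0,2].$$

The identity follows from $\sum_t\lambda_t(x_t-\bar x)=0$.

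Next, $v_{t,i}=\langle b_i,y_t\rangle+r_{t,i}$, where $b_i=(f_i(\bar x)-\langle g_i,\bar x\rangle,\ g_i)$ satisfies $\|b_i\|^2\le5$. Therefore

$$(u_{t,i})_{t\le T}=A^{-1}[\,Y\ \ I\,]\begin{pmatrix}b_i\\(r_{t,i})_{t\le T}\end{pmatrix}.$$

The matrix $A^{-1}[\,Y\ \ I\,]$ has orthonormal rows. Hence $S_{T,i}\le5+\sum_tr_{t,i}^2\le5+2\sum_tr_{t,i}$. ∎

Ridge predictions can be large even though the losses are bounded. The entropy term in $\omega$ compensates by regularizing poorly predicted scenarios more strongly. Coordinate-dependent entropy weights are also used in [6].

**Lemma 2.** *Let $q=Q_t(\xi)$ and $\beta_i=1+16\eta^2S_{t,i}$. For every $a\in\mathbb R^n$,*

$$h_t(\xi+a)\le h_t(\xi)+\sum_i\beta_iq_i\big(e^{a_i/\beta_i}-1\big).$$

*Proof.* Write $\langle\cdot,\xi\rangle+J_t=\Psi-H$, where $H(w)=\sum_i\beta_iw_i\log w_i$ and $\Psi$ is concave and piecewise linear. For $q'\in W$ and $\alpha\in(0,1)$, concavity of $\Psi$ and optimality of $q$ give

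$$\Psi(q')-\Psi(q)\le\frac{H(q+\alpha(q'-q))-H(q)}{\alpha}.$$

Let $\alpha\downarrow0$. If $q_i=0<q_i'$ for some $i$, the right side tends to $-\infty$, which is impossible. So no such $i$ exists, and the limit is $H(q')-H(q)-\sum_i\beta_i\mathrm{kl}(q_i',q_i)$. Thus

$$\langle q',\xi+a\rangle+J_t(q')\le h_t(\xi)+\sum_{i:q_i>0}\big\{q_i'a_i-\beta_i\mathrm{kl}(q_i',q_i)\big\}.$$

The supremum of the $i$th summand over $q_i'\ge0$ is $\beta_iq_i(e^{a_i/\beta_i}-1)$. ∎

We also need the multiplicative stability of Gaussian noise, familiar from perturbed-leader methods and differential privacy [1, 15].

**Lemma 3.** *Let $\gamma$ be a standard normal vector, let $\|m\|^2\le1/(32L_T)$, and let $F$ be measurable with values in $[0,b]$. Then*

$$\mathbb EF(\gamma+m)\le\sqrt2\,\mathbb EF(\gamma)+b/T.$$

*Proof.* At the point $\gamma+m$, the log density ratio of $N(m,I)$ to $N(0,I)$ is $\langle m,\gamma\rangle+\|m\|^2/2$. It exceeds $\log\sqrt2$ only if $\langle m,\gamma\rangle>1/4$. This event has probability at most $e^{-L_T}\le1/T$. Split the expectation according to whether the ratio exceeds $\sqrt2$. ∎

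The next lemma is the main step. Its quadratic correction follows second-order analyses of exponential weights [11, 25].

**Lemma 4.** *The potential $\Phi_t=\mathbb Eh_t(\xi_t)$ satisfies $\Phi_t\le\Phi_{t-1}+9\eta\sqrt\kappa/T$.*

*Proof.* Abbreviate $h=h_{t-1}$, $Q=Q_{t-1}$, $u=u_t$ and $\beta_i=1+16\eta^2S_{t-1,i}$. Split $v_t=\hat v+\tilde v$, where

$$\hat v=\sum_{s<t}A_{ts}u_s,\qquad\tilde v=A_{tt}u.$$

Define $z(\xi)=\langle Q(\xi)-q_t,v_t\rangle$.

*Step 1: the residual part.* Fix $\xi\in\mathbb R^n$ and $\lambda\in\{\eta,2\eta\}$. We claim that

$$\mathbb E_{\gamma_t}h_t(\xi+\sigma\gamma_tu)\le h(\xi)+\lambda z(\xi+\lambda\hat v).\tag{6}$$

Since $\omega(q_i)\ge\sigma^2q_i$, every $q\in W$ satisfies

$$J_t(q)\le J_{t-1}(q)+\lambda\langle q-q_t,v_t\rangle-\sigma^2\sum_iq_iu_i^2.$$

Consequently,

$$h_t(\xi+\sigma\gamma_tu)\le h(\xi+\lambda\hat v+a)-\lambda\langle q_t,v_t\rangle,\qquad a_i=\lambda\tilde v_i+\sigma\gamma_tu_i-\sigma^2u_i^2.\tag{7}$$

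Put $w_i=\lambda\tilde v_i/\beta_i$. By Lemma 1(a) and Cauchy–Schwarz, $|\tilde v_i|\le1+\sqrt{2S_{t-1,i}}$. Hence

$$2\lambda|\tilde v_i|\le4\eta+4\eta\sqrt{2S_{t-1,i}}\le4\eta+\tfrac12+16\eta^2S_{t-1,i}\le\beta_i,$$

so $|w_i|\le1/2$. Lemma 1(a) also gives $w_i^2\le12\eta^2u_i^2/\beta_i^2\le\sigma^2u_i^2/(2\beta_i^2)$. Using $\beta_i\ge1$, and $e^{w-w^2}\le1+w$ for $w\ge-1/2$, we obtain

$$\mathbb E_{\gamma_t}e^{a_i/\beta_i}=\exp\Big(w_i-\frac{\sigma^2u_i^2}{\beta_i}+\frac{\sigma^2u_i^2}{2\beta_i^2}\Big)\le e^{w_i-w_i^2}\le1+w_i.$$

Now let $q=Q(\xi+\lambda\hat v)$. Lemma 2 and (7) yield

$$\mathbb E_{\gamma_t}h_t(\xi+\sigma\gamma_tu)\le h(\xi+\lambda\hat v)+\lambda\langle q,\tilde v\rangle-\lambda\langle q_t,v_t\rangle.$$

Since $q$ is feasible in the maximum defining $h(\xi)$, we have $h(\xi+\lambda\hat v)\le h(\xi)+\lambda\langle q,\hat v\rangle$. This proves (6).

*Step 2: the predicted part.* Let $z_+$ and $z_-$ be the positive and negative parts of $z$. The left side of (6) does not depend on $\lambda$. For each $\xi$, take $\lambda=2\eta$ if $z(\xi+2\eta\hat v)<0$, and $\lambda=\eta$ otherwise. In both cases,

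$$\mathbb E_{\gamma_t}h_t(\xi+\sigma\gamma_tu)-h(\xi)\le\eta\big[z_+(\xi+\eta\hat v)-2z_-(\xi+2\eta\hat v)\big].\tag{8}$$

Now take $\xi=\xi_{t-1}$. Adding $\lambda\hat v$ amounts to shifting $(\gamma_s)_{s<t}$ by $m=(\lambda A_{ts}/\sigma)_{s<t}$, and

$$\|m\|^2\le8\eta^2/\sigma^2=1/(32L_T).$$

By Pinsker's inequality, $|z|\le b:=2\sqrt{2\kappa}$. Applying Lemma 3 once in each direction gives

$$\mathbb Ez_+(\xi+\eta\hat v)\le\sqrt2\,\mathbb Ez_+(\xi)+\frac bT,\qquad\mathbb Ez_-(\xi)\le\sqrt2\,\mathbb Ez_-(\xi+2\eta\hat v)+\frac bT.$$

Taking expectations in (8), we find

$$\Phi_t-\Phi_{t-1}\le\eta\big[\sqrt2\,\mathbb Ez(\xi)+(1+\sqrt2)\,b/T\big].$$

By (4), $\mathbb Ez(\xi)\le\sqrt\kappa/T$. The bracket is therefore at most $(3\sqrt2+4)\sqrt\kappa/T\le9\sqrt\kappa/T$. ∎

*Proof of Proposition 1.* We have $\Phi_0\le0$. Since $h_T$ is convex and $\mathbb E\xi_T=0$, Lemma 4 gives

$$\max_WJ_T=h_T(0)\le\Phi_T\le9\eta\sqrt\kappa.$$

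By the minimax theorem, $\max_WJ_T$ equals the minimum of (5). Thus, for all $q\in W$,

$$\sum_t\lambda_t\langle q-q_t,v_t\rangle\le9\eta\sqrt\kappa+\kappa+\sum_iS_{T,i}\,\omega(q_i).\tag{9}$$

For $a\in[0,1]$ we have $\mathrm{kl}(a,e^{-L_T})\le aL_T+1/(nT)$. Hence $\omega(a)\le272\eta^2L_Ta+16\eta^2/(nT)$. Lemma 1(b) and $544\eta L_T\le1$ now give

$$\sum_iS_{T,i}\,\omega(q_i)\le272\eta^2L_T\Big(5+2\sum_t\langle q,r_t\rangle\Big)+144\eta^2\le1504\eta^2L_T+\eta\sum_t\langle q,r_t\rangle.$$

By the identity in Lemma 1(b), the left side of (9) is at least

$$\Lambda\langle q,f(\bar x)\rangle+\eta\sum_t\langle q,r_t\rangle-\Lambda\max_t\langle q_t,v_t\rangle.$$

The terms in $r_t$ cancel. Dividing by $\Lambda\ge\eta T$ leaves

$$\langle q,f(\bar x)\rangle-\max_t\langle q_t,v_t\rangle\le\frac{9\sqrt\kappa+\kappa/\eta+1504\eta L_T}{T}.$$

Finally, $\kappa/\eta\le40\sqrt{\kappa L_T}+544\kappa L_T$ and $1504\eta L_T\le38\sqrt{\kappa L_T}$. This proves (3). ∎

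## C The Perturbation Step and Proof of Theorem 1

We treat constrained and penalized problems together. Let $\psi$ be continuous and convex on $\mathcal U$, and put

$$F(x)=\max_{q\in\mathcal U}\{\langle q,\ell(x)\rangle-\psi(q)\}.$$

Given $x^0$, define the slack $\Delta(q)=F(x^0)-\langle q,\ell(x^0)\rangle+\psi(q)$. It is convex, its minimum over $\mathcal U$ is zero, and

$$F(x)-F(x^0)=\max_{q\in\mathcal U}\{\langle q,\ell(x)-\ell(x^0)\rangle-\Delta(q)\}.\tag{10}$$

As in level methods [20], each step reduces a known bound $\Gamma$ on the optimality gap by a constant factor. One step of IDP is as follows.

1. Run the rule of Appendix A for $T$ rounds on $W=\{q\in\mathcal U:\Delta(q)\le\Gamma/4\}$, taking $x_t$ to be the solver's answer to $q_t$.
2. Put $w=\ell(\bar x)-\ell(x^0)$, and choose $\tau\in[0,1]$ to minimize $B(\tau)=\max_{q\in\mathcal U}\{\tau\langle q,w\rangle-\Delta(q)\}$.
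3. Move to the point $x^+$ in (2).

**Lemma 5.** *Suppose that $F(x^0)-\min F\le\Gamma$, that the solver's error is at most $\Gamma/8$, and that $\mathrm{KL}(\cdot\|\pi)\le\kappa$ on $W$. Let $L'\ge\log\big(en(1+\kappa)(1+GD/\Gamma)\big)$. There is a universal constant $c$ such that*

$$T=\Big\lceil c\,\frac{GD}\Gamma\big(\sqrt{\kappa L'}+\kappa L'\big)\Big\rceil$$

*ensures $F(x^+)-\min F\le3\Gamma/4$.*

*Proof.* For $c\ge1$ we have $T\le3c(1+\kappa)(1+GD/\Gamma)L'$, so $L_T\le(2+\log(3c))L'$. The error term in (3) is then at most $544(2+\log(3c))\Gamma/c$. This is at most $\Gamma/8$ for large $c$.

Convexity of the losses and (10) give $F(x^+)-F(x^0)\le\min_{[0,1]}B$. Since $B(0)=0$, we may assume that $F(x^0)-\min F>3\Gamma/4$.

Let $x^*$ minimize $F$. By (10), every $q\in W$ satisfies $\langle q,\ell(x^*)-\ell(x^0)\rangle\le-\Gamma/2$. The solver's answers therefore satisfy $\langle q_t,\ell(x_t)-\ell(x^0)\rangle\le-3\Gamma/8$. Proposition 1 gives $\max_{q\in W}\langle q,w\rangle\le-\Gamma/4$.

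The constraint defining $W$ is strictly feasible. By Lagrange duality, some $\nu\ge0$ satisfies

$$\langle q,w\rangle-\nu\big(\Delta(q)-\Gamma/4\big)\le-\Gamma/4\qquad\text{for all }q\in\mathcal U.$$

Dividing by $1+\nu$ and using $\Delta\ge0$ shows that $B(1/(1+\nu))\le-\Gamma/4$. Hence $F(x^+)\le F(x^0)-\Gamma/4$. ∎

*Proof of Theorem 1.* Take $\psi=0$, $\pi=p$ and $L'=L$. For the initial EO solution $x^0$, Pinsker's inequality gives

$$F(x^0)-F(x^*)\le\max_{q\in\mathcal U}\langle q-p,\ell(x^0)-\ell(x^*)\rangle+\frac\varepsilon{16}\le GD\sqrt{2\kappa}+\frac\varepsilon{16}\le2GD\sqrt\kappa.$$

Apply Lemma 5 with $\Gamma_k=2GD\sqrt\kappa\,(3/4)^k$ for $k=0,1,\dots$, as long as $\Gamma_k>\varepsilon$. Since $GD\sqrt\kappa/\Gamma_k\ge1/2$, step $k$ uses $O\big(GD(\sqrt{\kappa L}+\kappa L)/\Gamma_k\big)$ solves and evaluations. Summing this geometric series proves the theorem. ∎

## D Proofs for the Data-Driven Setting

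We first justify the value of $\kappa$ quoted for regular $\phi$. Convexity and $\phi''(1)=1$ give $\phi(t)\ge c_\phi\min\{(t-1)^2,|t-1|\}$ for some $c_\phi>0$. On $[0,n]$, the function $\mathrm{kl}(t,1)$ is at most $\log(en)$ times this minimum. Hence $\mathrm{KL}(q\|p)\le\rho\log(en)/c_\phi$ on $\mathcal U^\phi_\rho$.

The next lemma is a version of the known variance expansion [13, 17]. We include a proof because we need it without a lower bound on the variance.

**Lemma 6.** *Let $\phi$ be regular. There is a constant $C_\phi$ such that, for every $r\ge0$ and every $v\in[0,M]^n$ with mean $m$ and standard deviation $s$ under $p$,*

$$\Big|\max_{q\in\mathcal U^\phi_r}\langle q,v\rangle-m-s\sqrt{2r}\Big|\le C_\phi Mr.$$

*Proof.* The cases $r=0$ and $s=0$ are immediate. The conjugate $\phi^*$ is $C^3$ near $0$ by the inverse function theorem. Taylor's theorem gives $c\ge2$ such that, for $|w|\le1/c$,

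$$\max\{\phi(1+w),\ \phi^*(w)-w\}\le\tfrac12w^2(1+c|w|).$$

Put $\nu=s/\sqrt{2r}+cM$ and $w_i=(v_i-m)/\nu$. Then $|w_i|\le1/c$ and

$$\frac1n\sum_i\tfrac12w_i^2(1+c|w_i|)\le\frac{s^2}{2\nu^2}\Big(1+\frac{cM}\nu\Big)\le\frac{s^2}{2(\nu-cM)^2}=r.$$

So $q_i=(1+w_i)/n$ is feasible, and it gives $\langle q,v\rangle-m=s^2/\nu\ge s\sqrt{2r}-2cMr$.

Conversely, for any feasible $q$, the Fenchel–Young inequality gives $\langle q,w\rangle\le r+\frac1n\sum_i\phi^*(w_i)\le2r$. Hence $\langle q,v\rangle-m\le2r\nu=s\sqrt{2r}+2cMr$. ∎

*Proof of Corollary 1.* The count is Theorem 1 with $\kappa=\rho$, $GD=M$ and $\varepsilon=M\rho$. By Lemma 6, the objectives for $\phi$ and for KL differ uniformly by at most a constant, depending only on $\phi$, times $M\rho$. ∎

*Proof of Corollary 2.* The count follows from Corollary 1, since $\rho_n\ge d\log(3n)/n$ and $L=O(\log n)$.

Let $Z_n(x)=\langle p,\ell(x)\rangle$. Let $s(x)$ and $s_n(x)$ be the standard deviations of $\ell(x,\zeta)$ under $P$ and $p$. Below, $C$ denotes universal constants.

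We use [24, Theorem 10]: for $n\ge2$ i.i.d. variables in $[0,M]$, the square root of the unbiased sample variance is within $M\sqrt{2a/(n-1)}$ of the true standard deviation with probability at least $1-2e^{-a}$. Take $a=n\rho_n$ and combine this with Bernstein's inequality. For fixed $x$, with probability at least $1-4e^{-n\rho_n}$,

$$|Z_n(x)-Z(x)|\le s(x)\sqrt{2\rho_n}+CM\rho_n,\qquad|s_n(x)-s(x)|\le CM\sqrt{\rho_n}.$$

The set $\mathcal X$ has a $(D/n)$-net of size at most $(3n)^d$. Both bounds hold on this net with probability at least $1-\delta$. The functions $Z,Z_n,s,s_n$ are $G$-Lipschitz and $GD/n\le M\rho_n$, so the bounds extend to all of $\mathcal X$.

On this event, Lemma 6 gives, for every $x$,

$$Z(x)-CM\rho_n\le Z^{\rm DRO}(\mathcal U^{\rm KL}_{\rho_n},x)\le Z(x)+2s(x)\sqrt{2\rho_n}+CM\rho_n.$$

The claim follows because $\hat x^{\rm IDP}(\rho_n)$ minimizes the middle term to within $M\rho_n$. ∎

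## E Proof of Theorem 2

The construction combines the sparsity obstruction for linear optimization oracles [14] with a string-guessing argument [5]. By rescaling, take $G=\sqrt5$ and $D=2$. Let

$$\mathcal X=\{(a,b)\in\mathbb R^n\times\mathbb R^n:a\in\mathcal P,\ |b_j|\le a_j\text{ for all }j\}.$$

This is the convex hull of the points $(\mathbf e_j,\pm\mathbf e_j)$, and it has diameter $2$. For $s\in\{\pm1\}^n$, define

$$\ell_i(a,b)=a_i+\max_j(a_j-s_jb_j).$$

These losses are convex and $\sqrt5$-Lipschitz. On $\mathcal X$, the maximum is nonnegative and $0\le\ell_i\le3\le GD$. At $(p,s/n)$ all losses equal $1/n$, so the optimal value of (1) is at most $1/n$.

Draw $s$ uniformly and fix the algorithm's internal randomness. We answer each call by revealing signs one at a time.

- **EO solve at $q$.** Let $j$ be the first index minimizing $q_j$. Reveal $s_j$ and return $(\mathbf e_j,s_j\mathbf e_j)$. Its objective value is $\min_iq_i$, which is optimal.
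- **Evaluation at $(a,b)$.** Sort the $2n$ pairs $(j,\varsigma)$, with $\varsigma=\pm1$, by decreasing $a_j-\varsigma b_j$, breaking ties in a fixed order. Scan the list, revealing $s_j$ at each pair, and stop at the first pair with $s_j=\varsigma$. This pair attains the maximum. It determines all loss values and the subgradients $(\mathbf e_i+\mathbf e_j,-\varsigma\mathbf e_j)$.

Each newly revealed sign stops a scan with probability $1/2$. Every call therefore reveals at most two new signs in expectation. By Markov's inequality, with probability at least $1/2$, at most $4T=n/2$ signs are revealed in total.

Condition on such a history. The output $(a,b)$ is then fixed, and the unrevealed signs are independent and uniform. Choose a set $H$ of $n/2$ indices containing all the revealed ones.

If $\sum_{j\in H}a_j\ge3/4$, the $\theta$-tilt toward $H$ shows that the robust objective is at least $(1+\theta/2)/n$.

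Otherwise, some $j\notin H$ has $a_j\ge1/(2n)$. We have $p\in\mathcal U$, because $p$ is the midpoint of two tilts. The robust objective is therefore at least $1/n+a_j-s_jb_j$, whose conditional mean is at least $3/(2n)$.

In both cases the conditional expected suboptimality is at least $\theta/(2n)$. Suboptimality is always nonnegative, so its overall expectation is at least

$$\frac\theta{4n}=\frac{\theta\,GD}{64\sqrt5\,T}\ge\frac{\theta\,GD}{144\,T}.$$

Averaging over the algorithm's randomness and choosing the worst $s$ completes the proof. ∎

## F Proof of Theorem 3

For $\mu>0$, define

$$F_\mu(x)=\max_{q\in\mathcal P}\{\langle q,\ell(x)\rangle-\mu\,\mathrm{KL}(q\|p)\}=\mu\log\Big(\frac1n\sum_ie^{\ell_i(x)/\mu}\Big).$$

Lagrange duality for $r>0$, and the limit $\mu\to\infty$ for $r=0$, give

$$Z^{\rm DRO}(\mathcal U_r^{\rm KL},x)=\inf_{\mu>0}\{F_\mu(x)+\mu r\}.\tag{11}$$

Set

$$\mu_1=\frac\varepsilon{20\rho L},\qquad\mu_j=j^2\mu_1,\qquad N=\Big\lceil\frac M{\sqrt{\varepsilon\mu_1}}\Big\rceil=O\Big(\frac{M\sqrt{\rho L}}\varepsilon\Big).$$

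The list consists of an $(\varepsilon/2)$-minimizer $x^{(j)}$ of $F_{\mu_j}$ for each $j\le N$.

**Number of solves.** Fix $\mu\ge\mu_1$, and use Appendix C with $\mathcal U=\mathcal P$ and $\psi=\mu\,\mathrm{KL}(\cdot\|p)$. At a current point $x^0$, the slack is exactly

$$\Delta(q)=\mu\,\mathrm{KL}(q\|\pi),\qquad\pi_i\propto e^{\ell_i(x^0)/\mu}.$$

Lemma 5 therefore applies with $\kappa=\Gamma/(4\mu)$, a radius that shrinks with the gap.

Start from the EO solution with $\Gamma=M$, and continue while $\Gamma>\varepsilon/2$. There are $O(L)$ steps. Throughout, $\kappa\le5\rho LM/\varepsilon$, so we can take $L'=O(L)$. One step costs $O\big(1+M\sqrt{L/(\mu\Gamma)}+ML/\mu\big)$ solves and evaluations. The cost for one value of $\mu$ is thus

$$O\Big(L+M\sqrt{\frac L{\mu\varepsilon}}+\frac{ML^2}\mu\Big).$$

Since $\sum_{j\le N}1/j=O(L)$ and $\sum_jj^{-2}<2$, the cost for the whole grid is

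$$O\Big(NL+ML\sqrt{\frac L{\mu_1\varepsilon}}+\frac{ML^2}{\mu_1}\Big)=O\Big(\frac M\varepsilon\big(\sqrt\rho\,L^2+\rho L^3\big)\Big).$$

**Accuracy of the grid.** Fix $r\in[0,\rho]$ and an optimal solution $x^*$ for radius $r$. Put $g(\mu)=F_\mu(x^*)+\mu r$. We claim that

$$\min_{j\le N}g(\mu_j)\le\inf_{\mu>0}g(\mu)+\varepsilon/2.\tag{12}$$

Let $q^\mu_i\propto e^{\ell_i(x^*)/\mu}$, $w_i=nq_i^\mu$ and $k(\mu)=\mathrm{KL}(q^\mu\|p)$. Differentiation gives

$$g'(\mu)=r-k(\mu),\qquad-\mu k'(\mu)=\mathrm{Var}_{q^\mu}(\log w)\le\frac1n\sum_iw_i\log^2w_i.$$

For all real $a$,

$$a^2\le(2+a_+)(e^{-a}-1+a).$$

For $a\le0$ this follows from Taylor's theorem. For $a\ge0$ it is equivalent to $\tanh(a/2)\le a/2$. Taking $a=\log w_i\le\log n$ and multiplying by $w_i$ yields $w_i\log^2w_i\le2L\,\mathrm{kl}(w_i,1)$. Hence $0\le-\mu k'(\mu)\le2Lk(\mu)$. So $g$ is convex, and for $\mu\ge\mu_*>0$,

$$k(\mu)\ge k(\mu_*)\Big(\frac{\mu_*}\mu\Big)^{2L}\ge k(\mu_*)\Big(1-2L\,\frac{\mu-\mu_*}{\mu_*}\Big).\tag{13}$$

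There are three cases.

1. Suppose $k(\mu_1)\le r$. Then $g$ is nondecreasing on $[\mu_1,\infty)$. Since $g'\le\rho$ everywhere, $g(\mu_1)\le\inf g+\rho\mu_1\le\inf g+\varepsilon/20$.

2. Suppose $k(\mu_N)\ge r$. Then $g$ is nonincreasing on $(0,\mu_N]$. Jensen's inequality and Hoeffding's lemma give $0\le F_\mu(x^*)-\langle p,\ell(x^*)\rangle\le M^2/(8\mu)$. Since $\mu_N\ge M^2/\varepsilon$, we obtain $g(\mu)\ge g(\mu_N)-\varepsilon/8$ for all $\mu\ge\mu_N$.

3. Otherwise, $k(\mu_*)=r$ for some $\mu_*\in[\mu_j,\mu_{j+1}]$ with $j<N$, and $\mu_*$ minimizes $g$. By (13), $g'(\mu)\le2L\rho(\mu-\mu_*)/\mu_*$ for $\mu\ge\mu_*$. Integrating gives
$$g(\mu_{j+1})-g(\mu_*)\le L\rho\,\frac{(\mu_{j+1}-\mu_j)^2}{\mu_j}\le9L\rho\mu_1<\frac\varepsilon2.$$

This proves (12). For the index $j$ attaining its minimum, (11) gives

$$Z^{\rm DRO}(\mathcal U_r^{\rm KL},x^{(j)})\le F_{\mu_j}(x^{(j)})+\mu_jr\le g(\mu_j)+\frac\varepsilon2\le Z^{\rm DRO}(\mathcal U_r^{\rm KL},x^*)+\varepsilon.$$

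The list does not depend on $r$, so the theorem follows. ∎
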